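# A Short Proof of Global Stability for the GAS Algorithm in 802.11 WLANs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GAS algorithm of Banchs, Ortin, Garcia-Saavedra, Leith and Serrano discourages selfish behavior in an 802.11 WLAN by adapting the stations' transmission probabilities. Their main theorem concerns the saturated throughput model: if all $n\ge2$ stations run GAS with a positive gain below an explicit threshold, then the optimal symmetric configuration is globally asymptotically stable. We give a short, elementary proof for the whole stated range of gains. It rests on an exact formula for the loss of aggregate throughput, from which we deduce that the Euclidean distance to the optimum is a Lyapunov function.

## I. Introduction

An 802.11e station can take more than its share of the channel by shrinking its contention window. Banchs et al. [1] proposed a distributed remedy, the *Game-theoretic Adaptive Stable* (GAS) algorithm, in which a station that receives less throughput than its neighbors becomes more aggressive. Such a rule is useful only if honest stations do not escalate against each other. The global stability theorem [1, Theorem 2] asserts that they converge to the optimal configuration, provided the gain $\gamma$ is below a threshold $\gamma_{max}$.

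The difficulty is that the update is nonlinear and discontinuous, and that the transmission probabilities are clipped. The proof in [1] controls each station separately, in the maximum norm. It uses an auxiliary theorem and six lemmas, and then checks two inequalities in each of six cases.

We work with the Euclidean norm, in which both parts of the update can be analyzed through sums over pairs of stations. Our contributions, for the saturated model of Section II-A, are these:

- We write the loss of aggregate throughput exactly as a sum over pairs. This identity replaces the convex optimization and derivative estimates of [1].
- We derive global stability from one inequality, whose proof splits into two cases according to the sign of the loss.
- We cover every gain $0<\gamma<\gamma_{max}$ in the statement of [1, Theorem 2]. The appendix of [1] works with a smaller threshold, and we show that the maximum norm can increase within the stated range.

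Section II gives the model and reviews earlier work. Section III describes GAS and states the identity. Section IV states and discusses the stability theorem, and Section V concludes. The proofs are in the Appendix.

## II. Selfishness in 802.11

### A. Throughput model

We use the model of [1]. There are $n\ge2$ saturated stations, all within range of each other, and station $i$ transmits in a slot with probability $p_i$. A packet carries $l$ bits, a transmission lasts $T_t$, and an empty slot lasts $T_e$. The throughput of station $i$ and the mean slot duration are

$$
r_i=\frac{l}{T_s}\,p_i\prod_{j\ne i}(1-p_j),\qquad T_s=T_t-(T_t-T_e)\prod_j(1-p_j). \tag{1}
$$

Throughout, $0<T_e\le T_t$. This physical condition is implicit in [1], whose proofs use the fact that $T_s$ grows with each $p_i$. A selfish station can raise its own $p_i$ to gain throughput at the cost of the others.

### B. Related work

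The algorithm and the statement of the stability theorem are due to Banchs et al. [1], and we know of no proof other than theirs. Our comparisons, and the numbering of the results we cite, refer to the arXiv version. An earlier algorithm of the same kind, for opportunistic scheduling, was analyzed by linearization in [2].

Subramanian and Leith [3] characterized the boundary of the 802.11 rate region, which yields the equation for the optimal transmission probability. Their second-order expansion at a boundary point produces a quadratic form $\sum_{i<j}z_iz_j$. Theorem 1 below is an exact, global formula of a similar shape.

Two general ideas that we use are classical. The inequality in Lemma 2 is the condition studied by Măruşter [4] and, as demicontractivity, by Hicks and Kubicek [5]. The step from that condition to decreasing distances is their standard argument. Also, the punishment term of GAS is a weighted graph Laplacian. As in linear averaging [6], a Euclidean analysis of such a term allows steps up to twice the reciprocal of its largest eigenvalue. Our contribution is to establish the inequality for GAS. The proofs do not invoke any result from these papers.

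## III. GAS Algorithm

### A. Target configuration

GAS aims at the common transmission probability that maximizes throughput. We denote it by $\theta$ (it is $\tau_{opt}$ in [1]). It is the unique root in $(0,1)$ of

$$
1-n\theta=\Big(1-\frac{T_e}{T_t}\Big)(1-\theta)^n. \tag{2}
$$

In particular, $\theta\le1/n\le1/2$. By (1) and (2), the slot duration and per-station throughput when every $p_i$ equals $\theta$ are

$$
T_{opt}=n\theta\,T_t,\qquad r_{opt}=\frac{l\,(1-\theta)^{n-1}}{nT_t}. \tag{3}
$$

The loss of aggregate throughput is $D=nr_{opt}-\sum_j r_j$. It can be negative, because an unfair allocation may carry more traffic than the best fair one. It has the following exact expression.

**Theorem 1.** *In model (1), for every $p\in[0,1]^n$,*

$$
D=\frac{l}{(1-\theta)T_s}\sum_{i<j}c_{ij}\,(p_i-\theta)(p_j-\theta),
\qquad c_{ij}=(1-\theta)^{n-j}\prod_{k<j,\ k\ne i}(1-p_k). \tag{4}
$$

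The proof is in Appendix A.

### B. Algorithm description

Station $i$ keeps a real state $\tau_i$ and transmits with probability

$$
p_i=\min\big(1,\max(\tau_i,\theta/2)\big),
$$

written $\hat\tau_i$ in [1]. At each stage the states are updated by

$$
\tau(t+1)=\tau(t)+\gamma\,g(\tau(t)),\qquad g=-(A+F), \tag{5}
$$

where

$$
A_i=\sum_j(r_i-r_j),\qquad
F_i=\begin{cases}
D/n, & D\ge0,\ \tau_i>\theta,\\
-D/n, & D\ge0,\ \tau_i\le\theta,\\
D/(n-1), & D<0.
\end{cases} \tag{6}
$$

The term $A$ is the punishment: it makes stations with below-average throughput more aggressive. The term $F$ steers the network towards $\tau_{opt}=(\theta,\dots,\theta)$.

## IV. Algorithm Analysis

### A. Stability analysis

Write $\|\cdot\|$ for the Euclidean norm. An equilibrium is *globally asymptotically stable* if every trajectory converges to it and, for each $\epsilon>0$, all trajectories that start close enough to it stay within distance $\epsilon$. We allow any initial state in $\mathbb R^n$, which includes the initial states in $[0,1]^n$ considered in [1].

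**Theorem 2 (Global stability).** *In model (1), with $n\ge2$ and $0<T_e\le T_t$, suppose that all stations follow (5) with*

$$
0<\gamma<\gamma_{max}:=\left(\frac{nl}{T_{opt}}\Big(1-\frac\theta2\Big)^{n-2}\right)^{-1}.
$$

*Then $\tau_{opt}$ is a globally asymptotically stable equilibrium. Moreover, at every stage,*

$$
\|\tau(t+1)-\tau_{opt}\|^2\le\|\tau(t)-\tau_{opt}\|^2-\gamma(\gamma_{max}-\gamma)\sum_i\big(r_i(t)-r_{opt}\big)^2. \tag{7}
$$

The proof is in Appendix B. Its idea is as follows. When $D\ge0$, both $-A$ and $-F$ point towards the target, and we need only check that the step is not too long. When $D<0$, the term $-F$ may point away from the target. However, (4) shows that a negative loss comes only from pairs of stations on opposite sides of $\theta$. The punishment within those pairs outweighs the effect of $F$.

Summing (7) bounds the total squared throughput error by $\|\tau(0)-\tau_{opt}\|^2/(\gamma(\gamma_{max}-\gamma))$. This bound is smallest at $\gamma=\gamma_{max}/2$, the setting that [1] recommends on heuristic grounds.

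The choice of norm also affects the range of gains. The appendix of [1] defines its threshold with $T_m$, the slot duration at $p=(\theta/2,\dots,\theta/2)$, in place of $T_{opt}$ (see [1, Lemma 5]). For small $T_e/T_t$, this is about half the stated threshold.

On the full range, the maximum norm is not always a Lyapunov function. Take $n=4$, $l=T_t=1$, $\gamma=0.9\gamma_{max}$ and $\tau=(\theta,\theta/2,\theta/2,\theta/2)$, and let $T_e\to0$. Then $\theta\to0$, $\gamma_{max}\sim\theta$ and $T_s\sim5\theta/2$. Hence $r\to(2/5,1/5,1/5,1/5)$, $D\to0$ and $g_1\to-3/5$. After one stage, station 1 is at distance $(0.54+o(1))\theta$ from $\theta$, although every station started within $0.5\theta$.

### B. Game theoretic analysis

The other guarantee in [1] is that a lone deviating station gains nothing [1, Theorem 3]. It plays no part in the proof of Theorem 2. We include it because the telescoping argument of [1] takes only a few lines when summed over the honest stations.

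**Theorem 3.** *Let every station except $s$ apply (5), with $\gamma>0$, to the observed throughputs. Assume that these are nonnegative and bounded, and that an honest station with $p_i=1$ leaves all others with zero throughput. (Both assumptions hold in model (1).) Then, whatever station $s$ does,*

$$
\limsup_{N\to\infty}\frac1N\sum_{t=0}^{N-1}r_s(t)\le r_{opt}.
$$

The proof is in Appendix C.

## V. Conclusions

In the saturated model, both the throughput loss and the punishment term of GAS decompose over pairs of stations. Comparing them pair by pair shows that, when all stations run GAS with $0<\gamma<\gamma_{max}$, the squared Euclidean distance to the target is a Lyapunov function. This proves the global stability theorem of [1] with its stated threshold.

## Appendix

Choose units in which $l=T_t=1$, and put

$$
z_i=p_i-\theta,\qquad \bar p=\frac1n\sum_ip_i,\qquad \beta=(1-\theta/2)^{n-2}.
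$$

By (3), $T_{opt}=n\theta$, $nr_{opt}=(1-\theta)^{n-1}$ and $\gamma_{max}=\theta/\beta$.

### A. Proof of Theorem 1

Let $v_i=z_i/(1-\theta)$ and $V=\prod_i(1-v_i)$. Then $1-p_i=(1-\theta)(1-v_i)$ and $p_i=v_i+\theta(1-v_i)$. Substituting in (1) and using (2),

$$
T_s=1-(1-n\theta)V,\qquad
T_s\sum_ir_i=(1-\theta)^{n-1}\Big[n\theta V+\sum_iv_i\prod_{k\ne i}(1-v_k)\Big].
$$

Therefore

$$
T_sD=(1-\theta)^{n-1}\Big[1-V-\sum_iv_i\prod_{k\ne i}(1-v_k)\Big].
$$

For $v\in[0,1]^n$, the last bracket is the probability that at least two of $n$ independent events with probabilities $v_i$ occur. Classifying outcomes by the first two events that occur shows that it equals

$$
\sum_{i<j}v_iv_j\prod_{k<j,\ k\ne i}(1-v_k).
$$

This is an identity of polynomials, so it holds for all real $v$. Substituting back gives (4). ∎

### B. Proof of Theorem 2

Let $w_{ij}=\prod_{k\ne i,j}(1-p_k)$. For $p\in[\theta/2,1]^n$, both $w_{ij}$ and $c_{ij}$ are products of $n-2$ factors in $[0,1-\theta/2]$, so they lie in $[0,\beta]$. By (1) and (6), for any $x\in\mathbb R^n$,

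$$
r_i-r_j=\frac{w_{ij}}{T_s}(z_i-z_j),\qquad
\langle x,A\rangle=\sum_{i<j}(x_i-x_j)(r_i-r_j). \tag{8}
$$

In particular, $\sum_iA_i=0$ and

$$
E:=\langle z,A\rangle=\frac1{T_s}\sum_{i<j}w_{ij}(z_i-z_j)^2\ge0.
$$

The first lemma bounds $A$ and $D$. The second combines these bounds into the inequality that gives the theorem.

**Lemma 1.** *For $p\in[\theta/2,1]^n$,*

$$
\begin{aligned}
&\text{(i)}\quad \gamma_{max}\|A\|^2\le\frac{2}{1+\bar p}\,E, &\qquad
&\text{(ii)}\quad \gamma_{max}D\le\frac{2\bar p}{1+\bar p}\sum_i|z_i|,\\
&\text{(iii)}\quad -4(1-\theta)D\le E, &
&\text{(iv)}\quad -D\le n\beta(1-\bar p).
\end{aligned}
$$

*Proof.* We first show that

$$
T_s\ge\tfrac12\,n\theta(1+\bar p). \tag{9}
$$

Both sides are affine in each $p_i$, so it suffices to check the vertices of the cube. If some $p_i=1$, then $T_s=1\ge n\theta$. The remaining vertex is reached from $(\theta,\dots,\theta)$, where $T_s=n\theta$, by lowering each coordinate by $\theta/2$. Since $\partial T_s/\partial p_i\le1-\theta/2$ on the cube, at that vertex

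$$
T_s\ge n\theta-\frac{n\theta}2\Big(1-\frac\theta2\Big)=\frac{n\theta}2\Big(1+\frac\theta2\Big).
$$

This proves (9), which we use in the form $\gamma_{max}\,n\beta/T_s\le2/(1+\bar p)$.

(i) Taking $x=A$ in (8) gives $\|A\|^2=n\sum_{i<j}(r_i-r_j)^2\le(n\beta/T_s)E$. Now apply (9).

(ii) Since $p_i\ge\theta/2$, we have $|z_i|\le p_i$. By (4) and $1-\theta\ge1/2$,

$$
D\le\frac{2\beta}{T_s}\sum_{i<j}|z_i||z_j|\le\frac{\beta}{T_s}\Big(\sum_i|z_i|\Big)^2\le\frac{n\beta}{T_s}\,\bar p\sum_i|z_i|.
$$

Again apply (9).

(iii) Relabel the stations so that $p_1\ge\dots\ge p_n$, which changes neither $D$ nor $E$. If $i<j$ and $z_iz_j<0$, then $p_k<\theta$ for all $k>j$, so $c_{ij}\le w_{ij}$. Hence

$$
-4c_{ij}z_iz_j\le w_{ij}(z_i-z_j)^2.
$$

This also holds trivially when $z_iz_j\ge0$. Sum over $i<j$ and use (4).

(iv) By (1), $T_s\ge p_i$. Hence $r_i\le\prod_{k\ne i}(1-p_k)\le\beta(1-p_{i+1})$, with indices taken modulo $n$. Summing gives $-D\le\sum_ir_i\le n\beta(1-\bar p)$. ∎

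**Lemma 2.** *For every $\tau\in\mathbb R^n$,*

$$
\gamma_{max}\|g\|^2\le-2\langle\tau-\tau_{opt},g\rangle.
$$

*Proof.* Clipping only helps. If $\tau_i<\theta/2$, then $p_i$ is minimal, so $A_i\le0$ by (8). Also $F_i\le0$, and thus $g_i\ge0$. If $\tau_i>1$, all other stations have zero throughput, so $A_i=(n-1)r_i$ and $F_i\ge\min(D,0)\ge-r_i$. Thus $g_i\le0$. It follows that $\langle\tau-p,g\rangle\le0$, and it suffices to prove

$$
\gamma_{max}\|A+F\|^2\le2E+2\langle z,F\rangle. \tag{10}
$$

**Case 1: $D\ge0$.** Here $\|F\|^2=D^2/n$ and $\langle z,F\rangle=(D/n)\sum_i|z_i|$. So (ii) gives $\gamma_{max}\|F\|^2\le\frac{2\bar p}{1+\bar p}\langle z,F\rangle$. Inserting this and (i) into

$$
\|A+F\|^2\le(1+\bar p)\|A\|^2+(1+1/\bar p)\|F\|^2
$$

yields (10).

**Case 2: $D<0$.** Here every $F_i$ equals $-\delta$, where $0<n\delta\le-2D$. By (iv), $\gamma_{max}\delta\le2\theta(1-\bar p)$. Using this and then (iii),

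$$
\gamma_{max}\|F\|^2-2\langle z,F\rangle
=n\delta\big(\gamma_{max}\delta+2\bar p-2\theta\big)
\le2n\delta(1-\theta)\bar p\le\bar pE.
$$

By (i) and $0\le\bar p\le1$, we also have $\gamma_{max}\|A\|^2\le(2-\bar p)E$. Since $\sum_iA_i=0$, the vectors $A$ and $F$ are orthogonal, and adding the two bounds gives (10). ∎

*Proof of Theorem 2.* Expanding the square and applying Lemma 2,

$$
\|\tau+\gamma g-\tau_{opt}\|^2\le\|\tau-\tau_{opt}\|^2-\gamma(\gamma_{max}-\gamma)\|g\|^2.
$$

If $\tau_i\ge\tau_j$, then $r_i\ge r_j$ and $F_i\ge F_j$, so $\langle F,A\rangle\ge0$ by (8). Also $|F_i|\ge|D|/n$ and $n(r_i-r_{opt})=A_i-D$. Therefore

$$
\sum_i(r_i-r_{opt})^2=\frac{\|A\|^2}{n^2}+\frac{D^2}{n}\le\|A\|^2+\|F\|^2\le\|g\|^2,
$$

which proves (7). The distance to $\tau_{opt}$ thus never increases, so $\tau_{opt}$ is a stable equilibrium and every trajectory is bounded.

Summing (7) over $t$ shows that $r_i(t)\to r_{opt}$ for every $i$. The throughputs are continuous in $\tau$, so at any limit point of the trajectory they all equal $r_{opt}>0$. At such a point no $p_k$ equals 1, so all $w_{ij}$ and $c_{ij}$ are positive. Then (8) forces the $z_i$ to be equal, and (4) with $D=0$ forces them to vanish. Since $\theta/2<\theta<1$, the equality $p_i=\theta$ implies $\tau_i=\theta$. The bounded trajectory therefore has $\tau_{opt}$ as its only limit point, and converges to it. ∎

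### C. Proof of Theorem 3

Since $F_i\le D/(n-1)$ and $\sum_iA_i=0$,

$$
\sum_{i\ne s}g_i\ge A_s-D=n(r_s-r_{opt}).
$$

Summing over stages gives

$$
\gamma n\sum_{t=0}^{N-1}\big(r_s(t)-r_{opt}\big)\le\sum_{i\ne s}\big(\tau_i(N)-\tau_i(0)\big).
$$

The steps of an honest station are bounded, and $g_i\le0$ whenever $\tau_i>1$, as in the first paragraph of the proof of Lemma 2. Hence the right side is bounded above uniformly in $N$. Divide by $N$ and let $N\to\infty$. ∎
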